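\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Exploiting extreme trajectories in irregularly sampled functional data: minimax rates for reduced-rank models with elliptical scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust methods for sparse functional data downweight extreme curves. We show that such curves can carry most of the information about the principal components. Our model has $d$ components of H\"older smoothness $\alpha$, elliptical scores with arbitrary tails, and a fixed number $m\ge d+1$ of random measurement times per curve. The errors are independent of the scores and follow a Normal scale mixture with finite variance, or with tails no heavier than those of the scores. A small fraction $\eps$ of the records is arbitrary. For every such score distribution we determine, up to constants, the minimax error for the principal space, in the uniform norm and at confidence $1-1/n$. One equation gives the error, and one polynomial-time estimator attains it without knowing $\eps$ or the distributions. For uncontaminated $t_\nu$ scores with $\nu<2$ the rate is $(\log n/n)^{\alpha/(\alpha\nu+1)}$, polynomially faster than the classical $(\log n/n)^{\alpha/(2\alpha+1)}$. No such gain is possible when scores and errors are jointly $t$ distributed.
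\end{abstract}

\section{Introduction}

In many longitudinal studies each subject is measured only a few times, and some subjects lie far from the rest. The usual advice is to give those subjects less weight. Two simple examples show what is lost, and what is gained, by following it.

Suppose first that $n$ curves have the form $X(t)=y\phi(t)$, and that each is measured at two random times with errors of order one. The ratio of the two measurements estimates $\phi(t_1)/\phi(t_2)$ with an error of order $1/|y|$. About $nh$ curves are measured in a given window of length $h$. If the scores are Cauchy, the largest of their scores is of order $nh$. This suggests that a component with $\alpha$ derivatives could be estimated with error $h^\alpha+(nh)^{-1}$, that is, at rate $n^{-\alpha/(\alpha+1)}$. The familiar rate is $n^{-\alpha/(2\alpha+1)}$. The improvement comes from the very curves that a robust method would suppress.

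Now add a few records that do not follow the model. With two measurements, a bad record cannot be told from an informative one by looking at it alone. Each window contains very few informative curves, so a handful of bad records can outvote them. It is no longer clear that any of the improvement survives.

Gervini (2009) obtained resistant estimators for sparse data by giving scores and errors a \emph{joint} multivariate $t$ distribution, so that a large curve also has large errors. He left the models with \emph{independent} heavy-tailed scores and errors for further research. This article shows that the two kinds of model differ in their attainable rates. For independent scores and errors, under the conditions of Section~\ref{sec:model}, we find the exact order of the minimax error as a function of the score distribution and the contamination proportion. One consequence is that, for uncontaminated Cauchy scores, distinct eigenvalues and $\alpha\ge1$, each of the $d$ components can be estimated at the parametric rate from $d+1$ noisy measurements per curve.

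The article is organized as follows. Section~\ref{sec:model} describes the model and earlier work. Section~\ref{sec:est} defines the estimator and Section~\ref{sec:prop} states its properties, with matching lower bounds. Section~\ref{sec:ex} works out two examples and Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Functional data models}\label{sec:model}

An uncontaminated record $(t,x)\in[0,1]^m\times\R^m$ follows the reduced-rank model
\begin{equation}\label{eq:model}
x_j=\mu(t_j)+\phi(t_j)^T\Lambda^{1/2}z+e_j,\qquad j=1,\ldots,m,
\end{equation}
where $\phi=(\phi_1,\ldots,\phi_d)^T$ and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$. Fix $\alpha>0$ and a constant $K$, large in terms of $d$ and $\alpha$. We assume the following.
\begin{itemize}
\item[(A1)] The $t_j$ are i.i.d.\ with a density between $1/K$ and $K$. The $\phi_k$ are orthonormal in $L^2[0,1]$. The functions $\mu$ and $\phi_k$ have $\alpha$-H\"older norm at most $K$, and $K\ge\lambda_1\ge\cdots\ge\lambda_d\ge1/K$.
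\item[(A2)] The vector $z$ is spherical, and its length $V=|z|$ satisfies $\Prob(1\le V\le K)\ge1/K$.
\item[(A3)] The errors are $e=\sigma N$, where $N$ is a standard Normal vector, $\sigma>0$ is random, and $t,z,\sigma,N$ are independent. Moreover $\Prob(\sigma\le K)\ge1/K$, $\E\sigma^{-2}\le K$, and
\[
\E(\sigma\wedge r)^2\le K\,\E(V\wedge r)^2\qquad\text{for all }r>0 .
\]
\end{itemize}
Condition (A2) fixes the scale and places no restriction on the tail of $V$. For suitable $K$, the last part of (A3) holds whenever the errors have finite variance. It also holds for independent multivariate $t$ scores and errors if the errors have at least as many degrees of freedom as the scores; both may be Cauchy.

Let $P$ be the distribution of $(t,x)$. We observe $n\ge3$ independent records from
\[
(1-\eps)P+\eps Q,
\]
where $Q$ is arbitrary [Huber (1964)]. Outlying records thus have arbitrary times as well as arbitrary values. The main target is the principal space $S=\mathrm{span}(\phi_1,\ldots,\phi_d)$. We represent it by its projection kernel $\Pi(s,t)=\phi(s)^T\phi(t)$ and measure errors in the uniform norm.

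Reduced-rank models for sparse curves were proposed by James, Hastie and Sugar (2000), and smoothing methods by Yao, M\"uller and Wang (2005). Rates for the components were obtained by Hall, M\"uller and Wang (2006), Paul and Peng (2009), Li and Hsing (2010), and He, Huang and He (2024). Yan and Yao (2026) give a minimax theory for sub-Gaussian processes. For bounded $m$ and a fixed component, the benchmark in this literature is the one-dimensional smoothing rate $n^{-\alpha/(2\alpha+1)}$. Robust methods for sparse data include Gervini (2009), Boente and Salibi\'an-Barrera (2021), and Shao and Yao (2023), whose rates agree with the nonrobust ones. Guo and Bondell (2020) clarify the difference between joint and independent $t$ formulations for multivariate data.

It is known that infinite-variance regressors can speed up parametric estimation [Davis, Knight and Liu (1992)]. Principal components of heavy-tailed vectors and curves have been studied by Kokoszka, Stoev and Xiong (2019), Drees and Sabourin (2021), and Cl\'emen\c{c}on, Huet and Sabourin (2024), for complete and uncontaminated observations. In our problem the scores are unobserved, each curve supplies a single constraint on an infinite-dimensional parameter, and the extreme records may be false.

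\section{Reduced-rank sign estimators}\label{sec:est}

We work at confidence level $1-\exp(-n\ell)$, where $\ell\ge(\log n)/n$. The choice $\ell=(\log n)/n$ gives confidence $1-1/n$. Put
\begin{equation}\label{eq:psi}
g_\eps(v)=\frac{v^2}{\ell+\eps v},\qquad
\Psi(\delta,\eps)=\delta^{1/\alpha}\,\E\,g_\eps(\delta V\wedge1),\qquad
\gamma(\eps)=\ell^{\frac{\alpha}{2\alpha+1}}+\eps^{\frac{\alpha}{\alpha+1}} .
\end{equation}

The estimator uses only $d+1$ measurements per record, which we relabel $j=0,\ldots,d$. Records of unequal lengths $m_i\ge d+1$ can therefore be handled in the same way. For $\theta:[0,1]\to\R^d$, let $B_\theta(t)$ be the $(d+1)\times d$ matrix with rows $\theta(t_j)^T$, and let $M_\theta(t)$ consist of its rows $1,\ldots,d$. Let $u_\theta(t)$ be a measurable unit vector with $B_\theta^Tu_\theta=0$, and put
\[
\A_\theta=\{t:|\det M_\theta(t)|\ge1/2\}.
\]
For centered $x$, the number $u_\theta^Tx$ is the residual of the curve from the span of $\theta$. We use only its sign, multiplied by the clipped curve
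\begin{equation}\label{eq:W}
W(x)=w(|x|)\,\frac{x}{|x|},\qquad w(r)=\delta r\wedge\kappa .
\end{equation}
Here $\delta$ is the accuracy reached so far and $\kappa\le1$ depends on the contamination. The weight of a curve \emph{increases} with its size up to the level $\kappa/\delta$, and this level rises as the fit improves.

Let $\mathcal P_h$ be the space of piecewise polynomials of degree less than $\alpha$ on the cells of length $h$, where $h$ is a power of $1/2$. Write $\|\cdot\|_I$ for the $L^2$ norm on a cell $I$. Given a finite set of candidates and functions $v_{\theta\theta'}=-v_{\theta'\theta}$ of a record, to \emph{select} a candidate means to maximize, over $\theta$, the minimum over $\theta'$ of the sample mean of $v_{\theta\theta'}$. This is estimation by pairwise tests in the manner of Le Cam and Birg\'e [Birg\'e (2006)].

Split the sample into four parts of size $\lfloor n/4\rfloor$; the last is reserved for Theorem~\ref{th:pc}. The construction involves large constants $J,L,C_*$ and small constants $\beta,\delta_0,r_0,r_1,c_0$, which depend only on $d,\alpha,K$. Run Steps 1--3 for each working contamination level $\beps$ in $\mathcal E=\{\ell,2\ell,4\ell,\ldots\}\cap(0,c_0]$.

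\medskip\noindent\emph{Step 1: the mean} (first part). Take the largest $h$ with $h^\alpha\le\gamma(\beps)$. On each cell $I$, select $\hat\mu$ from a minimal $h^\alpha$-net, in the uniform norm, of the polynomials of degree less than $\alpha$ bounded by $2K$. Use
\[
v_{\theta\theta'}=1\{t_0\in I\}\,\sgn\{|x_0-\theta'(t_0)|-|x_0-\theta(t_0)|\}.
\]
In the other parts of the sample, replace $x_j$ by $x_j-\hat\mu(t_j)$.

\medskip\noindent\emph{Step 2: a pilot} (second part). Fix a finite $r_1$-net, in the uniform norm, within the class of orthonormal systems allowed by (A1). It does not depend on $n$. For two of its members let
\[
\mathcal T_{\theta\theta'}=\{t:|B_\theta^Tu_{\theta'}|\ge r_0,\ |B_{\theta'}^Tu_\theta|\ge r_0\},\qquad
a_\pm=\frac{u_{\theta'}\pm u_\theta}{|u_{\theta'}\pm u_\theta|}.
\]
Select $\hat\theta$ using $v_{\theta\theta'}=1\{t\in\mathcal T_{\theta\theta'}\}\,a_-^TW(x)\sgn(a_+^Tx)$, with $\delta=\kappa=1$. Put $\A=\A_{\hat\theta}$.

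\medskip\noindent\emph{Step 3: refinement} (third part). Let $\kappa=\ell/(\ell+\beps)$ and $\delta_k=2^{-k}\delta_0$, and let $h_k$ be the largest $h$ with $h^\alpha\le\beta\delta_k$. Define $\hat\Psi$ by replacing the law of $V$ in \eqref{eq:psi} with the empirical law of the uncentered $|x|$ in the first part. Let $\bar k$ be the largest $k$ with $\hat\Psi(\delta_k,\beps)\ge L$, or $0$ if there is none. Let $\theta^0$ be the $L^2$ projection of $\hat\theta$ on $\mathcal P_{h_0}^d$.

For $k<\bar k$ we pass from $\theta^k$ to $\theta^{k+1}$ by two sweeps of $J$ gradient steps, with $\delta=\delta_k$ and $h=h_k$. Each step uses a fresh batch of $n_k=\lfloor c_1n2^{-(\bar k-k)/\alpha}\rfloor$ records, where $c_1=c_1(J,\alpha)$ is small enough for all batches to fit in the third part. Given a matrix $B(t)$ with unit normal $u(t)$ and pseudoinverse $B^+(t)$, and an index set $\mathcal J$, define $\hat\nabla\in\mathcal P_h^d$ by
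\begin{equation}\label{eq:grad}
\langle\hat\nabla,\eta\rangle=\text{batch mean of }\ 1_\A(t)\sgn(u^Tx)\sum_{j\in\mathcal J}u_j\,\eta(t_j)^TB^+W(x),\qquad\eta\in\mathcal P_h^d .
\end{equation}
A sweep of radius $R$ starts at $\theta_1=\theta^k$. On each cell $I$ it obtains $\theta_{i+1}$ by projecting
\[
\theta_i+2R\Bigl(\sum_{i'\le i}\|\hat\nabla_{i'}\|_I^2\Bigr)^{-1/2}\hat\nabla_i
\]
on the ball $\{\|\theta-\theta^k\|_I\le R\}$, with $0/0=0$. It returns the average of $\theta_1,\ldots,\theta_J$.
\begin{itemize}
\item The first sweep has $R=\delta\sqrt h$, $B=B_{\theta_i}$ and $\mathcal J=\{0,\ldots,d\}$. Call its output $\bar\theta$.
\item The second has $R=3K\sqrt d\,\delta\sqrt h$ and $\mathcal J=\{0\}$. Row $0$ of $B$ is $\theta_i(t_0)^T$, and the other rows are $\bar\theta(t_j)^T$. Its output is $\theta^{k+1}$.
\end{itemize}
Let $\hat\Pi_{\beps}$ be the projection kernel of the span of the coordinates of $\theta^{\bar k}$, and put $\hat\delta(\beps)=\delta_{\bar k}$.

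\medskip\noindent\emph{Step 4: the contamination level.} Let $\hat\Pi=\hat\Pi_{\beps}$ for the smallest $\beps\in\mathcal E$ such that $\|\hat\Pi_{\beps}-\hat\Pi_{\eps'}\|_\infty\le2C_*\hat\delta(\eps')$ for all larger $\eps'\in\mathcal E$. Choose the final $\hat\mu$ by the same rule, with $\gamma$ in place of $\hat\delta$.

\medskip
The gradient \eqref{eq:grad} resembles those used to track subspaces from incomplete vectors [Balzano, Nowak and Recht (2010)], and the step sizes come from online optimization [Duchi, Hazan and Singer (2011)]. Step 4 is the method of Lepski (1991), applied to the contamination level as in Jain, Orlitsky and Ravindrakumar (2022). Its uniform norms may be replaced by equivalent maxima over a fixed number of points per cell. For fixed $d,\alpha,K$, the estimator then needs polynomially many arithmetic operations and evaluations of fixed functions.

\section{Minimax properties}\label{sec:prop}

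The function $\Psi(\cdot,\eps)$ increases continuously from $0$ to $\infty$. Define $\rho=\rho(\eps)$ by $\Psi(\rho,\eps)=1$, that is,
\begin{equation}\label{eq:rate}
\rho^{1/\alpha}\;\E\left\{\frac{(\rho V\wedge1)^2}{\ell+\eps(\rho V\wedge1)}\right\}=1 .
\end{equation}
Throughout, $c$ and $C$ denote positive constants that depend only on $d,m,\alpha,K$ and on any tail exponents in the statement. \emph{All theorems assume $\ell\ge(\log n)/n$ and $\ell+\eps\le c$.} Write $\gamma=\gamma(\eps)$. We have $\Psi(s\delta,\eps)\ge s^{1/\alpha}\Psi(\delta,\eps)$ for $s\ge1$, and $g_\eps(\delta)/K\le\E g_\eps(\delta V\wedge1)\le1/(\ell+\eps)$ for $\delta\le1$. Hence
\begin{equation}\label{eq:range}
(\ell+\eps)^\alpha\le\rho\le C\gamma .
\end{equation}
The upper end is the rate for Normal scores. The next theorem shows that $\rho$ is the minimax error for each score distribution separately.

\begin{theorem}\label{th:main}
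Let $m\ge d+1$.
\begin{itemize}
\item[(a)] Under \textup{(A1)--(A3)}, for every $Q$, with probability at least $1-\exp(-n\ell)$,
\[
\|\hat\Pi-\Pi\|_\infty\le C\rho\qquad\text{and}\qquad\|\hat\mu-\mu\|_\infty\le C\gamma .
\]
\item[(b)] Fix $\mu=0$, the matrix $\Lambda$, the design density and the laws of $z$ and $\sigma$, subject to \textup{(A1)--(A3)}. For every estimator $\tilde\Pi$ there are $\phi$ satisfying \textup{(A1)} and $Q$ such that
\[
\Prob(\|\tilde\Pi-\Pi\|_\infty\ge c\rho)>\exp(-n\ell).
\]
\end{itemize}
\end{theorem}

The competitor in (b) may know $\eps$ and all the distributions, whereas $\hat\Pi$ knows only $d,\alpha,K$ and $\ell$. The proof of (b) needs only $n\ell\ge2$. At a fixed confidence level the theorem therefore gives the rate up to a power of $\log n$.

Equation \eqref{eq:rate} has a simple reading. A perturbation of height $\rho$ occupies an interval of length $\rho^{1/\alpha}$. A curve of amplitude $V$ measured there shows it with strength $v=\rho V\wedge1$. Against sampling noise this curve is worth $v^2/\ell$, against contamination it is worth $v/\eps$, and the smaller of the two counts.

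Individual components also require the orientation of the axes within $S$, which is a parametric problem.

\begin{theorem}\label{th:pc}
Assume \textup{(A1)--(A3)}, $d\ge2$, $m\ge d+1$ and $\lambda_k-\lambda_{k+1}\ge1/K$ for $k<d$. There are estimators $\hat\phi_k$, depending only on the data and $d,\alpha,K,\ell$, such that with probability at least $1-\exp(-n\ell)$,
\[
\max_k\min_\pm\|\hat\phi_k\pm\phi_k\|_\infty\le C(\rho+\sqrt\ell+\eps).
\]
If $z$ is a Normal scale mixture, then $c(\rho+\sqrt\ell+\eps)$ is a lower bound in the sense of Theorem~\ref{th:main}(b). In that case $c(\sqrt\ell+\eps)$ is a lower bound even for curves observed completely and without error.
\end{theorem}

So for Normal scale mixtures with $\rho\le C(\sqrt\ell+\eps)$, a sample with $d+1$ noisy measurements per curve is as good, in order, as a sample of complete curves. For $d=1$ there is no orientation to estimate, and Theorem~\ref{th:main} gives $\phi_1$ up to sign.

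For power tails, the faster rate does not depend on spherical errors or on exact finite rank.

\begin{theorem}\label{th:gen}
Assume \textup{(A1)} and $m\ge d+1$. Let $z$ be spherical and independent of $t$, with $K^{-1}r^{-\nu}\le\Prob(V>r)\le Kr^{-\nu}$ for $r\ge1$, where $0<\nu<2$. Let $e$ be any random vector with $\E(|e|^{\nu'}\mid t,z)\le K$ for some $\nu'>\nu$. Then a version of the estimator that also uses $\nu,\nu'$ and $\eps$ satisfies, with probability at least $1-\exp(-n\ell)$,
\[
\|\hat\Pi-\Pi\|_\infty\le C(\ell+\eps)^{\alpha/(\alpha\nu+1)} .
\]
\end{theorem}

This covers i.i.d.\ $t$ errors with more than $\nu$ degrees of freedom, another alternative raised by Gervini (2009). It also allows an independent, infinite-rank remainder process with bounded second moments; $S$ is then the span of the heavy-tailed components. By Theorem~\ref{th:main}(b) and Section~\ref{sec:t}, the bound is optimal if $\eps\le\ell$ or $\nu<1$.

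The last theorem gives two situations in which heavy tails do not help.

\begin{theorem}\label{th:no}
Assume \textup{(A1)}. Let $N'\in\R^d$ and $N\in\R^m$ be standard Normal, let $\tau>0$, and let $t,\tau,N',N$ be independent. The lower bound of Theorem~\ref{th:main}(b) holds with $\gamma$ in place of $\rho$ in each of these cases:
\begin{itemize}
\item[(a)] $(z,e)=\tau(N',N)$, for any $m$ and any law of $\tau$;
\item[(b)] $m\le d$, $z=\tau N'$ and $e=N$, where $\E\tau^{\nu}\le K$ for some $\nu\in(1,2]$.
\end{itemize}
\end{theorem}

Case (a) contains the joint $t$ model. Case (b) shows that, for $t_\nu$ scores with $1<\nu<2$ and Normal errors, the minimax rate improves on $\gamma$ only from $m=d+1$ onward.

\section{Examples}\label{sec:ex}

\subsection{Independent $t$ scores and errors}\label{sec:t}

Let $z\sim t_\nu(0,I_d)$ and $\kappa=\ell/(\ell+\eps)$. For $0<v\le1$ we have $vg_\eps'(v)\asymp g_\eps(v)$ and $\ell+\eps v\asymp(\ell+\eps)(\kappa+v)$. Integration by parts gives, for $\delta\le1/2$,
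\[
\Psi(\delta,\eps)\asymp\frac{\delta^{\nu+1/\alpha}}{\ell+\eps}\int_\delta^1\frac{v^{1-\nu}}{\kappa+v}\,dv .
\]
The integral is of order $1$ for $\nu<1$, of order $\log\{2/(\kappa\vee\delta)\}$ for $\nu=1$, and of order $(\kappa\vee\delta)^{1-\nu}$ for $1<\nu<2$. Using \eqref{eq:range} to evaluate the logarithm, we obtain
\[
\rho\asymp
\begin{cases}
(\ell+\eps)^{\frac{\alpha}{\alpha\nu+1}}, & \nu<1,\\[4pt]
\left[\dfrac{\ell+\eps}{\log\min\{2+\eps/\ell,\ 1/(\ell+\eps)\}}\right]^{\frac{\alpha}{\alpha+1}}, & \nu=1,\\[12pt]
\{\ell^{\nu-1}(\ell+\eps)^{2-\nu}\}^{\frac{\alpha}{\alpha\nu+1}}+\eps^{\frac{\alpha}{\alpha+1}}, & 1<\nu<2 .
\end{cases}
\]
For scores with finite variance, $\E g_\eps(\delta V\wedge1)\le(1+\E V^2)g_\eps(\delta)$, so $\rho\asymp\gamma$.

Without contamination, $\rho\le C\sqrt\ell$ as soon as $\nu\le2-1/\alpha$. For Cauchy scores and $\alpha=2$, the principal space is estimated at rate $\ell^{2/3}$. Under the joint Cauchy model no estimator does better than $\ell^{2/5}$.

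For $1<\nu<2$ contamination has three regimes. It is harmless up to $\eps\asymp\ell$. It then erodes the gain gradually, and removes it at $\eps\asymp\ell^{(\alpha+1)/(2\alpha+1)}$. In the middle regime the minimax error is of larger order than the sum of the uncontaminated rate and the limiting error $\eps^{\alpha/(\alpha+1)}$ obtained as $\ell\to0$.

\subsection{Endogenous outliers}

Gervini (2009) calls an atypical curve endogenous if it lies in the principal space but has unusual scores. Let the errors be Normal, and let $V=R\ge1$ with probability $\pi\le1/2$ and $V=1$ otherwise. Uniformly in $\pi$ and $R$, equation \eqref{eq:rate} gives
\[
\rho\asymp\min\left\{\gamma,\ \Bigl(\frac{\ell+\eps}{\pi}\Bigr)^{\alpha}+\Bigl(\frac{\ell}{\pi R^2}\Bigr)^{\frac{\alpha}{2\alpha+1}}+\Bigl(\frac{\eps}{\pi R}\Bigr)^{\frac{\alpha}{\alpha+1}}\right\}.
\]
For fixed $\pi$ and large $R$ this reaches the lower end of \eqref{eq:range}. A fixed proportion of large endogenous outliers with spherically distributed directions thus removes the effect of measurement error on the rate for $S$.

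\section{Conclusion and discussion}\label{sec:disc}

Whether an extreme trajectory should be downweighted depends on whether its errors are extreme too. Under a joint $t$ model they are, and the classical rate cannot be improved. With independent errors, weights that increase with the size of the curve, up to a data-driven cap, attain the optimal rate \eqref{eq:rate}.

Our results concern rates. The constants in the estimator are conservative, and we have not studied its numerical performance. We treat $d$ and $\alpha$ as known, $m$ as fixed, and $\eps$ as smaller than an unspecified constant. Growing $m$ and asymmetric scores deserve further study.

\appendix
\section{Proofs}

``With high probability'' means outside an event of probability at most $\exp(-C'n\ell)$, for a sufficiently large fixed $C'$. Since $\exp(-n\ell)\le1/n$, we may intersect polynomially many such events. Statements about a part or batch of the sample are conditional on the data used before it. For a polynomial $\eta$ of degree less than $\alpha$ on a cell $I$ we use
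\begin{equation}\label{eq:norms}
\sup_I|\eta|\le Ch^{-1}\int_I|\eta|\le Ch^{-1/2}\|\eta\|_I .
\end{equation}
The $L^2$ projection $\psi_h$ on $\mathcal P_h^d$ of a function $\psi$ of bounded H\"older norm satisfies $\|\psi-\psi_h\|_\infty\le Ch^\alpha$. We write $z=VU$, with $U$ uniform on the sphere and independent of $V$.

\subsection{Three lemmas}

For $w$ as in \eqref{eq:W} with $0<\delta,\kappa\le1$, put
\[
\omega(r)=\E\{w(V)(rV\wedge1)\},\qquad D=\omega(\delta).
\]
The function $\omega$ is concave and nondecreasing, and $\omega(0)=0$.

\begin{lemma}\label{lem:signal}
Assume \textup{(A2)} and \textup{(A3)}. Let $x=Fz+\sigma N+b\in\R^{d+1}$, where $F$ and $b$ are nonrandom, $\|F\|\le C$ and $|b|\le1$. For orthonormal vectors $a,u$ let $q(x)=a^TW(x)\sgn(u^Tx)$ and $r=|F^Tu|$. Then:
\begin{itemize}
\item[(i)] $\E|W(x)|^2\le CD$.
\item[(ii)] $|\E q(x)|\le C\omega(r)+C|b|(\sqrt D\wedge\kappa)$.
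\item[(iii)] For each $\zeta>0$ there is $c_\zeta>0$ such that, if $|F^Ta|\ge\zeta$ and the angle between $F^Ta$ and $F^Tu$ is at most $c_\zeta$, then
$\E q(x)\ge c_\zeta\,\omega(r)-C|b|(\sqrt D\wedge\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $w(|x|)\le C\{w(1)+w(V)+(1+|N|)w(\sigma)\}$. By (A2) and (A3), both $w(1)^2$ and $\E w(\sigma)^2$ are at most $K\E w(V)^2\le KD$. This proves (i).

Differentiating the Normal density gives
\[
\frac{d}{ds}\E q(Fz+\sigma N+sb)=\E\{q(Fz+\sigma N+sb)\,N^Tb/\sigma\}.
\]
By Cauchy--Schwarz, (i) and $|q|\le\kappa$, this is at most $C|b|(\sqrt D\wedge\kappa)$ in absolute value for $0\le s\le1$. We may therefore take $b=0$.

Condition on $z$ and $\sigma$. Let $X=Fz$, $R=|X|+\sigma$ and $\bar w(s)=w(s)/s$, and let subscripts $a,u$ denote coordinates along $a,u$. We claim that
\begin{equation}\label{eq:two}
\E(q\mid z,\sigma)=\Theta\,\bar w(R)\,X_a\sgn(X_u)\,(|X_u|/\sigma\wedge1)\qquad\text{with }c\le\Theta\le C .
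\end{equation}
The left side is odd in each of $X_a$ and $X_u$, so assume both are nonnegative. Reflecting in the two coordinates shows that it equals
\[
\E\bigl[1\{x_a,x_u>0\}\,\bar w(|x|)\,x_a\{1-\exp(-2x_aX_a/\sigma^2)\}\{1-\exp(-2x_uX_u/\sigma^2)\}\bigm| z,\sigma\bigr].
\]
The integrand is nonnegative. On the event $\{N_a,N_u\ge1,\ |N|\le2\}$ we have $x_a\ge X_a+\sigma$, $x_u\ge\sigma$ and $\bar w(|x|)\ge\bar w(R)/2$. This gives the lower bound for $\Theta$. For the upper bound, when $x_a,x_u>0$,
\begin{align*}
x_a\{1-\exp(-2x_aX_a/\sigma^2)\}&\le2(1+|N|)^2X_a,\\
1-\exp(-2x_uX_u/\sigma^2)&\le2(1+|N|)(X_u/\sigma\wedge1),\\
\bar w(|x|)\le\bar w(R)\,(1\vee R/|x|)&\le\bar w(R)\{1+(1+|N|)\sigma/|x|\}.
\end{align*}
The vector $x/\sigma$ has a bounded density in dimension at least two, so $\E\{(\sigma/|x|)^{3/2}\mid z,\sigma\}\le C$. H\"older's inequality completes the proof of \eqref{eq:two}.

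Let $Y=V\bar w(V+\sigma)(rV/\sigma\wedge1)$. Then $Y\le(1+1/\sigma)w(V)(rV\wedge1)$. On $\{V\ge1,\sigma\le K\}$ we also have $Y\ge c\,w(V)(rV\wedge1)$. Since $w(V)(rV\wedge1)$ is nondecreasing in $V$, it follows that $\E Y\asymp\omega(r)$. The function $s\bar w(s+\sigma)$ is nondecreasing and $\bar w$ is nonincreasing, so \eqref{eq:two} gives $|\E(q\mid z,\sigma)|\le CY$. This proves (ii).

For (iii), let $u'=F^Tu/r$, and let $\vartheta\le1/4$ be the angle. If $|u'^TU|\ge1/2$, then \eqref{eq:two} is at least $c\zeta Y$. It can be negative only if $|u'^TU|\le\vartheta$, which has probability at most $C\vartheta$. As $U$ is independent of $Y$, we get $\E q\ge(c\zeta-C\vartheta)\E Y$.
\end{proof}

\begin{lemma}\label{lem:select}
Suppose there are at most $n^C$ candidates, $|v_{\theta\theta'}|\le1$ and $\E_Pv_{\theta\theta'}^2\le s^2$. Suppose some candidate $\theta^\circ$ satisfies $\E_Pv_{\theta^\circ\theta}\ge\Delta(\theta)-\xi$ for all $\theta$, where $\Delta\ge0$ and $\xi\ge0$. Then with high probability the selected candidate satisfies $\Delta(\hat\theta)\le C(\xi+s\sqrt\ell+\ell+\eps)$.
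\end{lemma}

\begin{proof}
Let $\xi'=C(\xi+s\sqrt\ell+\ell+\eps)$. Under the contaminated law the second moments are at most $s^2+\eps$. By Bernstein's inequality, the sample means satisfy $\bar v_{\theta^\circ\theta}\ge\Delta(\theta)/2-\xi'$ for all $\theta$. So the criterion at $\theta^\circ$ is at least $-\xi'$, and the same holds at $\hat\theta$. Hence $\Delta(\hat\theta)/2-\xi'\le\bar v_{\theta^\circ\hat\theta}=-\bar v_{\hat\theta\theta^\circ}\le\xi'$.
\end{proof}

\begin{lemma}\label{lem:geom}
Let $\theta,\psi:[0,1]\to\R^d$ be bounded by $C$.
\begin{itemize}
\item[(i)] If $\theta$ is orthonormal, then $\A_\theta$ has measure at least $c$.
\item[(ii)] Let $\A$ be a set of measure at least $c$, determined by $t_1,\ldots,t_d$, on which $|\det M_\theta|\ge1/4$. Then for $A=M_\psi^TM_\theta^{-T}$, evaluated at some point of $\A$,
\[
\|\psi-A\theta\|_2^2\le C\int_\A|B_\psi^Tu_\theta|^2\,dt .
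\]
\end{itemize}
\end{lemma}

\begin{proof}
Expanding the determinant gives $\int(\det M_\theta)^2=d!$, and the integrand is bounded. This proves (i). On $\A$ the normal vector is $u_\theta=u_0\,(1,-M_\theta^{-T}\theta(t_0))$ with $|u_0|\ge c$. Therefore $B_\psi^Tu_\theta=u_0\{\psi(t_0)-M_\psi^TM_\theta^{-T}\theta(t_0)\}$, and Fubini's theorem gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(a)}

The constants are chosen in this order: $J$ and $\beta$, then $\delta_0$, $r_0$, $r_1$, $L$ and $c_0$. We assume $\ell+\eps\le c_0/2$. Fix $\beps\in\mathcal E$ with $\beps\ge\eps$.

\medskip\noindent\emph{The mean.} Given $t_0$, the variable $x_0-\mu(t_0)$ has a symmetric density. By (A2) and (A3) this density is at most $C$, and at least $c$ on $[-4K,4K]$. Let $F_0$ be the distribution function, and let $\theta^\circ$ be a candidate within $Ch^\alpha$ of $\mu$ on $I$. With all functions evaluated at $t_0\in I$,
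\[
\E_P(v_{\theta^\circ\theta}\mid t_0)=\sgn(\theta-\theta^\circ)\Bigl\{2F_0\Bigl(\frac{\theta+\theta^\circ}2-\mu\Bigr)-1\Bigr\}\ge c|\theta-\theta^\circ|-Ch^\alpha .
\]
Apply Lemma~\ref{lem:select} with $\Delta(\theta)=c\int_I|\theta-\theta^\circ|$, $\xi=Ch^{1+\alpha}$ and $s^2=Ch$. By \eqref{eq:norms},
\[
\|\hat\mu-\mu\|_\infty\le C(h^\alpha+\sqrt{\ell/h}+\beps/h)\le C\gamma(\beps).
\]
Given $t$, a centered record from $P$ now has the form in Lemma~\ref{lem:signal}, with $F=B_\phi\Lambda^{1/2}$ and $|b|\le C\gamma(\beps)$.

\medskip\noindent\emph{The pilot.} Let $\theta^\circ$ be a candidate within $r_1$ of $\phi$, with $r_1$ much smaller than $r_0$. On $\mathcal T_{\theta^\circ\theta}$ we have $|F^Tu_{\theta^\circ}|\le Cr_1$ and $|F^Tu_\theta|\ge cr_0$. So $F^Ta_-$ and $F^Ta_+$ have lengths at least $cr_0$ and make an angle at most $Cr_1/r_0$. For $r_1$ small enough, Lemma~\ref{lem:signal}(iii) gives
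\[
\E_Pv_{\theta^\circ\theta}\ge c(r_0)\,|\mathcal T_{\theta^\circ\theta}|-C\gamma(\beps),
\]
where $c(r_0)>0$ and $|\mathcal T|$ is Lebesgue measure. By Lemma~\ref{lem:select}, $|\mathcal T_{\theta^\circ\hat\theta}|\le r_0^2$ if $c_0$ is small.

On $\A$ the singular values of $B_{\hat\theta}$ are at least $c$, so
\[
|B_{\theta^\circ}^Tu_{\hat\theta}|\le C\min_\pm|u_{\hat\theta}\pm u_{\theta^\circ}|\le C|B_{\hat\theta}^Tu_{\theta^\circ}| .
\]
Hence $|B_{\theta^\circ}^Tu_{\hat\theta}|\le Cr_0$ on $\A\setminus\mathcal T_{\theta^\circ\hat\theta}$. Lemma~\ref{lem:geom} yields $\|\theta^\circ-A\hat\theta\|_2\le Cr_0$. Both systems are orthonormal, so $AA^T=I_d+O(r_0)$. Thus $\|\hat\theta-O_1\phi\|_2\le Cr_0$ for some orthogonal matrix $O_1$. By equicontinuity, $\|\hat\theta-O_1\phi\|_\infty\le\delta_0/2$ if $r_0$ is small. For small $\beta$ it follows that $\|\theta^0-O_1\phi\|_\infty\le\delta_0$.

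\medskip\noindent\emph{The number of levels.} For $0\le v\le1$,
\begin{equation}\label{eq:g}
g_{\beps}(v)\le v(v\wedge\kappa)/\ell\le2g_{\beps}(v).
\end{equation}
Let $\chi(r)=g_{\beps}(\delta r\wedge1)$. It is nondecreasing, and $\chi(sr)\le s^2\chi(r)$ for $s\ge1$. By \eqref{eq:g} it is within a factor two of a bounded, concave, nondecreasing function of $r^2$ that vanishes at zero. Such a function is a mixture of the functions $(r\wedge s)^2$, so (A3) gives $\E\chi(\sigma)\le2K\E\chi(V)$. Also $\chi(1)\le K\E\chi(V)$. Hence $\E_P\chi(|x|)\le C\E\chi(V)$ for the uncentered $x$.

Conversely, given $V$, we have $|\phi(t_0)^T\Lambda^{1/2}z|\ge cV$ with probability at least $c$. By the symmetry of $z$, the same holds for $|x_0|$ with half that probability. So $\E_P\chi(|x|)\asymp\E\chi(V)$.

The summands of $\hat\Psi$ lie in $[0,1/(\ell+\beps)]$, so contamination changes their mean by at most $1$. By Bernstein's inequality, with high probability $c\Psi-C\le\hat\Psi\le C\Psi+C$ at the $O(\log n)$ levels with $\delta_k^{1/\alpha}\ge\ell$. No other level can have $\hat\Psi\ge L$. Consequently
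\begin{equation}\label{eq:deltahat}
\hat\delta(\beps)\le C(L)\,\rho(\beps),
\end{equation}
and $\Psi(\delta_{\bar k},\beps)\ge cL$ if $\bar k\ge1$. In that case also $n2^{-\bar k/\alpha}\ge n\delta_{\bar k}^{1/\alpha}\ge L$, so rounding changes $n_k$ by at most a factor two.

By \eqref{eq:g}, $\delta^{1/\alpha}D\ge\ell\,\Psi(\delta,\beps)$. Since $D$ increases with $\delta$, at level $k$ we get $hD\ge cL\beta^{1/\alpha}2^{(\bar k-k)/\alpha}\ell$. Put $\ell_k=n\ell/n_k$. For $L$ large, at every level $k<\bar k$,
\begin{equation}\label{eq:budget}
\beps\kappa\le\ell\le\ell_k\le\beta hD .
\end{equation}
By (A2), $D\ge\delta(\delta\wedge\kappa)/K$, which implies $\delta(\sqrt D\wedge\kappa)\le KD$. For every $h>0$ we have $\gamma(\beps)\le2(h^\alpha+\sqrt{\ell/h}+\beps/h)$. Together with $h^\alpha\le\beta\delta$ and \eqref{eq:budget}, these facts show that centering is harmless:
\begin{equation}\label{eq:center}
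|b|(\sqrt D\wedge\kappa)\le C\sqrt\beta\,D .
\end{equation}

\medskip\noindent\emph{One level.} Let $S^d$ be the space of functions with all $d$ coordinates in $S$. We prove by induction that there are $\psi^k\in S^d$ with
\begin{equation}\label{eq:ind}
\|\theta^k-\psi^k\|_\infty\le\delta_k,\qquad\|\psi^k-\psi^{k-1}\|_\infty\le2K\sqrt d\,\delta_{k-1},
\end{equation}
starting from $\psi^0=O_1\phi$. By \eqref{eq:norms}, all iterates at level $k$ are within $C\delta_k$ of $\theta^k$. Hence all functions below are within $C\delta_0$ of $\hat\theta$ and of $O_1\phi$. For small $\delta_0$, rows $1,\ldots,d$ of every matrix $B$ in \eqref{eq:grad} therefore have determinant at least $1/4$ in absolute value on $\A$. In particular $\|B^+\|\le C$ and $|u_0|\ge c$ there. The constants in the rest of this step do not depend on $J$ or $\beta$.

Fix $t\in\A$, one of these matrices $B$, and such a $\psi\in S^d$ with $\|B_\psi-B\|\le C\delta$. Define
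\[
f=B_\psi^Tu,\qquad G=\E_P\{\sgn(u^Tx)B^+W(x)\mid t\}.
\]
Then $|f|\le C\delta$, because $B^Tu=0$. We claim that
\begin{equation}\label{eq:key}
\E_P(|W(x)|^2\mid t)\le CD,\qquad|G|\le CD,\qquad f^TG\ge\frac{cD}{\delta}|f|^2-C\sqrt\beta\,\delta D .
\end{equation}
The first bound is Lemma~\ref{lem:signal}(i). Write $F=B_\psi\Omega$, where $\|\Omega\|,\|\Omega^{-1}\|\le C$. Then $r=|F^Tu|=|\Omega^Tf|\asymp|f|$, and concavity gives $cD|f|/\delta\le\omega(r)\le CD$. The rows of $B^+$ are orthogonal to $u$, so Lemma~\ref{lem:signal}(ii) and \eqref{eq:center} bound $|G|$. For the last bound let $f\ne0$ and $a=(B^+)^Tf/|(B^+)^Tf|$. Then $f^TG=|(B^+)^Tf|\,\E q$, and $|(B^+)^Tf|\asymp|f|$. Since $B^+B_\psi=I_d+O(\delta)$, the vector $F^Ta$ has length at least $c$ and makes an angle $O(\delta)$ with $F^Tu=\Omega^Tf$. Lemma~\ref{lem:signal}(iii) and \eqref{eq:center} complete the proof of \eqref{eq:key}.

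Let $\nabla_i$ be the expectation of $\hat\nabla_i$ under $P$. By \eqref{eq:key}, $\|\nabla_i\|_I\le CD\sqrt h$. Take $\eta$ in an orthonormal basis of the polynomials on $I$. The summands in \eqref{eq:grad} are bounded by $C\kappa/\sqrt h$ for every record. Under the contaminated law their second moment is at most $C(D+\eps\kappa^2/h)\le CD$. By Bernstein's inequality and \eqref{eq:budget}, with high probability, for all $i$ and $I$,
\[
\|\hat\nabla_i-\nabla_i\|_I\le C\{\sqrt{D\ell_k}+(\ell_k+\eps\kappa)/\sqrt h\}\le C\sqrt\beta\,D\sqrt h .
\]
Let $s_i$ be the step sizes on $I$. For any $\theta^*$ in the ball,
\[
\|\theta_{i+1}-\theta^*\|_I^2\le\|\theta_i-\theta^*\|_I^2-2s_i\langle\hat\nabla_i,\theta^*-\theta_i\rangle_I+s_i^2\|\hat\nabla_i\|_I^2 .
\]
Dividing by $2s_i$ and summing by parts gives $\sum_i\langle\hat\nabla_i,\theta^*-\theta_i\rangle_I\le3R(\sum_i\|\hat\nabla_i\|_I^2)^{1/2}$. With $\xi=\sqrt\beta+J^{-1/2}$, both sweeps therefore satisfy
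\begin{equation}\label{eq:regret}
\frac1J\sum_{i=1}^J\langle\nabla_i,\theta^*-\theta_i\rangle_I\le C\xi\,\delta Dh\qquad\text{for every }I .
\end{equation}

\emph{First sweep.} Take $\psi=\psi^k$ and $\theta^*=\psi_h$, which lies in all the balls. Here $\sum_ju_j(\psi-\theta_i)(t_j)=f$ and $\|\psi_h-\psi\|_\infty\le C\beta\delta$. By \eqref{eq:key},
\[
\langle\nabla_i,\psi_h-\theta_i\rangle\ge\frac{cD}\delta\int_\A|B_\psi^Tu_{\theta_i}|^2\,dt-C\sqrt\beta\,\delta D .
\]
The matrix $A$ in Lemma~\ref{lem:geom}(ii) is $I_d+O(\delta)$, and $A^{-1}\psi\in S^d$. So the integral is at least $c$ times the squared $L^2$ distance from $\theta_i$ to $S^d$. Sum \eqref{eq:regret} over the cells and use the convexity of this squared distance. The $L^2$ projection $\psi'$ of $\bar\theta$ on $S^d$ then satisfies
\begin{equation}\label{eq:L2}
\|\bar\theta-\psi'\|_2^2\le C\xi\delta^2 .
\end{equation}
Also $\|\psi'-\psi^k\|_\infty\le K\sqrt d\,\|\psi'-\psi^k\|_2\le K\sqrt d\,\|\bar\theta-\psi^k\|_2\le2K\sqrt d\,\delta$.

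\emph{Second sweep.} Take $\psi=\psi'$ and $\theta^*=\psi'_h$, which lies in the larger balls. Now $f=f_0+f_1$, where
\[
f_0=u_0(\psi'-\theta_i)(t_0),\qquad f_1=\sum_{j\ge1}u_j(\psi'-\bar\theta)(t_j).
\]
Since $|f|^2\ge|f_0|^2/2-C\delta|f_1|$, the bounds \eqref{eq:key} give
\[
f_0^TG\ge\frac{cD}\delta|f_0|^2-CD|f_1|-C\sqrt\beta\,\delta D .
\]
Integrate over $t\in\A$ with $t_0\in I$. The set $\A$ does not constrain $t_0$, so \eqref{eq:L2} yields
\[
\langle\nabla_i,\psi'_h-\theta_i\rangle_I\ge\frac{cD}\delta\|\psi'-\theta_i\|_I^2-C\sqrt\xi\,\delta Dh .
\]
By \eqref{eq:regret} and convexity, $\|\theta^{k+1}-\psi'\|_I^2\le C\sqrt\xi\,\delta^2h$ on every cell. Applying \eqref{eq:norms} to $\theta^{k+1}-\psi'_h$ gives $\|\theta^{k+1}-\psi'\|_\infty\le C\xi^{1/4}\delta$. Choose $J$ and $\beta$ so that $C\xi^{1/4}\le1/2$. Then \eqref{eq:ind} holds with $\psi^{k+1}=\psi'$.

\medskip\noindent\emph{Conclusion.} The Gram matrices of $\theta^{\bar k}$ and $\psi^{\bar k}$ are close to the identity. So, for suitable $C_*$ and all $\beps\ge\eps$ in $\mathcal E$, we have $\|\hat\Pi_{\beps}-\Pi\|_\infty\le C_*\hat\delta(\beps)$. Let $\eps^\circ$ be the smallest such $\beps$. Because $\hat\delta$ is nondecreasing, $\eps^\circ$ passes the test of Step 4, and hence $\|\hat\Pi-\Pi\|_\infty\le3C_*\hat\delta(\eps^\circ)$. Since $\eps^\circ\le\ell+2\eps$, we have $g_{\eps^\circ}\ge g_\eps/2$ on $[0,1]$, so $\rho(\eps^\circ)\le2^\alpha\rho$. Now apply \eqref{eq:deltahat}. The same argument applies to $\hat\mu$, since $\gamma(\eps^\circ)\le C\gamma$. \qed

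\subsection{Proof of the upper bound in Theorem~\ref{th:pc}}

Let $\theta$ be an orthonormal basis of the range of $\hat\Pi$. Applying $\hat\Pi$ to $\phi$ shows that $\|\theta-O_2\phi\|_\infty\le C\rho$ for some orthogonal $O_2$. Let $\Gamma=O_2\Lambda O_2^T$, and center the fourth part of the sample by $\hat\mu$. For $|a|\le3K$, $t\in\A_\theta$ and a large constant $C_1$, put
\[
v_a=(B_\theta^+)^Ta+\{C_1^2-|(B_\theta^+)^Ta|^2\}^{1/2}u_\theta .
\]
Then $B_\theta^Tv_a=a$ and $|v_a|=C_1$. Under $P$ and given $t$, the variable $v_a^Tx$ is distributed as $rz_1+C_1\sigma N_1+b'$, where $r=(a^T\Gamma a)^{1/2}+O(\rho)$ and $|b'|\le C\gamma$. With $\tilde\sigma^2=1+C_1^2\sigma^2$, define
\[
\Upsilon(r)=\E\exp\{-(rz_1+C_1\sigma N_1)^2/2\}=\E\bigl[\tilde\sigma^{-1}\exp\{-r^2z_1^2/(2\tilde\sigma^2)\}\bigr].
\]
By (A2) and (A3), $c\le-r\Upsilon'(r)\le1$ on any fixed compact subset of $(0,\infty)$. By symmetry, the shift $b'$ changes the expectation by $O(\gamma^2)$. Moreover
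\[
\gamma^2\le2\ell^{\alpha\wedge(1/2)}+2\eps^{\alpha\wedge1}\le C\bar\rho,\qquad\bar\rho=\rho+\sqrt\ell+\eps,
\]
by \eqref{eq:range}. Let $T(a)$ be the sample mean of $1_{\A_\theta}(t)\exp\{-(v_a^Tx)^2/2\}$. By Hoeffding's inequality, with high probability,
\[
T(a)=P(\A_\theta)\,\Upsilon\{(a^T\Gamma a)^{1/2}\}+O(\bar\rho)
\]
simultaneously for polynomially many $a$ with $1/(2K)\le|a|\le3K$. Here $P(\A_\theta)\ge c$ by Lemma~\ref{lem:geom}(i).

Let $\iota_1,\ldots,\iota_d$ be the coordinate vectors. For each $a$ of the form $\iota_j$ or $\iota_j+\iota_k$ with $j\ne k$, choose $s$ to minimize $|T(sa)-T(\iota_1)|$ on a grid of mesh $1/n$ in $[1/(2K),2K]$. Then $s^{-2}=a^T\Gamma a/\Gamma_{11}+O(\bar\rho)$. Polarization gives a symmetric estimator of $\Gamma/\Gamma_{11}$ with error $O(\bar\rho)$. The eigenvalues are separated, so its unit eigenvectors satisfy $\hat o_k=\pm O_2\iota_k+O(\bar\rho)$. Take $\hat\phi_k=\hat o_k^T\theta$. \qed

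\subsection{Proof of Theorem~\ref{th:gen}}

Absorb $\mu$ into $e$ and omit Steps 1 and 4. Set $\kappa=1$, and redefine
\[
W(x)=\{(|x|/R-1)_+\wedge1\}\,x/|x|,\qquad D=R^{-\nu},
\]
for a large threshold $R$. The map $W$ is Lipschitz with constant $C/R$. Condition on $t$ and write $x=X+e$, where $X=Fz$ and $\|F\|\le C_0$. Then
\begin{equation}\label{eq:tail}
\E|W(x)|^2\le\E|W(x)|\le\Prob(|x|>R)\le CD .
\end{equation}
In the notation of Lemma~\ref{lem:signal}(iii), and under its conditions on $F^Ta$ and $F^Tu$ with a new constant $c_\zeta$, we claim that
\begin{equation}\label{eq:sig2}
\E q(x)\ge c_\zeta D\qquad\text{whenever $rR$ exceeds a constant depending on }\zeta .
\end{equation}
The variable $q(X)$ vanishes unless $V>R/C_0$. It is nonnegative unless $|u'^TU|\le\vartheta$. It is at least $c\zeta$ when $|u'^TU|\ge1/2$ and $V>8R/\zeta$. Hence $\E q(X)\ge(c\zeta^{1+\nu}-C\vartheta)D$.

It remains to compare $q(x)$ with $q(X)$. If $V\le R/(2C_0)$, both vanish unless $|e|>R/2$, which has probability at most $CR^{-\nu'}$. The event $V>R/(2C_0)$ has probability at most $CD$. Let $s=(rR)^{1/2}$. Conditionally on this event, $|e|\le s<|u^TX|$ except with probability $C(s^{-\nu'}+s^{-1})$. When these inequalities hold, the signs of $u^Tx$ and $u^TX$ agree, and $|q(x)-q(X)|\le Cs/R$. Since $r\le C_0$, we get $\E|q(x)-q(X)|=o(D)$ as $rR\to\infty$. This proves \eqref{eq:sig2}.

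In Step 2 take $R$ to be a large constant depending on $r_0$. Then \eqref{eq:sig2} replaces Lemma~\ref{lem:signal}(iii) in the analysis of the pilot.

In Step 3 take the threshold $R=1/(\beta\delta)$. Let $\bar k$ be the largest $k$ with $\delta_k^{\nu+1/\alpha}\ge L(\ell+\eps)$, or $0$ if there is none. For large $L$ we have $\ell_k+\eps\le\beta hD$ at every level, which replaces \eqref{eq:budget}. The first two bounds in \eqref{eq:key} follow from \eqref{eq:tail}. If $|f|\ge\sqrt\beta\,\delta$, then $rR\ge c\beta^{-1/2}$, and for small $\beta$ the bound \eqref{eq:sig2} gives $f^TG\ge cD|f|\ge c'D|f|^2/\delta$. Otherwise both $|f^TG|$ and $D|f|^2/\delta$ are at most $C\sqrt\beta\,\delta D$. So \eqref{eq:key} holds. The analysis of the sweeps used nothing else about the scores and errors, and it gives $\|\hat\Pi-\Pi\|_\infty\le C\delta_{\bar k}\le C(\ell+\eps)^{\alpha/(\alpha\nu+1)}$. \qed

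\subsection{Proofs of the lower bounds}

The next lemma lets the contamination hide the most informative records and controls the others by Hellinger distance. The idea goes back to the least favorable pairs of Huber (1965); see also Chen, Gao and Ren (2018). We normalize the Hellinger distance by $H^2=\int(\sqrt p-\sqrt q)^2$.

\begin{lemma}\label{lem:lower}
Let $P_+$ and $P_-$ be mixtures over a latent variable $Z$ with the same law in both. Let $H(Z)$ be the Hellinger distance between the conditional distributions. Suppose $\E g_\eps\{H(Z)\}\le1/16$ and $2/n\le\ell\le1$. Then there are $Q_\pm$ such that every test between the laws $(1-\eps)P_\pm+\eps Q_\pm$, based on $n$ records, has an error probability greater than $\exp(-n\ell)$.
\end{lemma}

\begin{proof}
Write $P_\pm=P_\pm'+P_\pm''$, according to whether $\eps H<\ell$ or $\eps H\ge\ell$. The hypothesis gives
\[
\E(H^2;\eps H<\ell)\le\ell/8,\qquad\E(H;\eps H\ge\ell)\le\eps/8 .
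\]
Total variation distance is at most $H$. So the positive and negative parts of $P_+''-P_-''$ have the same mass, at most $\eps/8$. Let $\eps Q_\pm$ be $(1-\eps)(P_\mp''-P_\pm'')_+$ plus a common measure that brings the mass to $\eps$. The two contaminated laws are then $(1-\eps)P_\pm'$ plus a common measure. By convexity their squared Hellinger distance is at most $\ell/8$. By Le Cam's inequality the two error probabilities sum to at least
\[
\tfrac12(1-\ell/16)^{2n}\ge\tfrac12\exp(-n\ell/4)>2\exp(-n\ell).\qedhere
\]
\end{proof}

Let $p_1=1,p_2,\ldots,p_d$ be the orthonormal Legendre polynomials on $[0,1]$. Fix a nonzero smooth function $\eta$, supported in $(0,1)$, orthogonal to them and of small H\"older norm. For $\delta\le1$ put $h=\delta^{1/\alpha}$ and $\eta_\delta(t)=\delta\eta(t/h)$, which is again orthogonal to $p_1,\ldots,p_d$. Define
\[
\phi_1^\pm=\frac{1\pm\eta_\delta}{(1+\|\eta_\delta\|_2^2)^{1/2}},\qquad\phi_k^\pm=p_k\quad(k\ge2).
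\]
Both systems satisfy (A1). Their projection kernels differ by at least $c\delta$ in the uniform norm, and so do their first components, even up to sign. An estimator with error less than half this separation gives a test. It therefore suffices to verify the hypothesis of Lemma~\ref{lem:lower}. Let $\mathcal H$ be the event that some $t_j\le h$; it has probability at most $mKh$. We use $g_\eps(sv)\le(1+s^2)g_\eps(v)$.

\medskip\noindent\emph{Theorem~\ref{th:main}(b).} Take $Z=(t,z,\sigma)$. The conditional laws are Normal with the same covariance, so $H\le C1_{\mathcal H}(1+1/\sigma)(\delta V\wedge1)$. Hence $\E g_\eps(H)\le C\Psi(\delta,\eps)$, which is at most $1/16$ for $\delta=c\rho$.

\medskip\noindent\emph{Theorem~\ref{th:pc}.} The preceding pair gives the term $\rho$. For the other terms, write $z=\tau N'$, and compare $(p_1,\ldots,p_d)$ with its rotation by an angle $\vartheta$ in the first two coordinates. Take $Z=\tau$. The coefficient vectors of the complete curves are conditionally Normal, at Hellinger distance at most $C\vartheta$. Sampling and adding errors cannot increase this distance. Finally, $g_\eps(C\vartheta)\le1/16$ for $\vartheta=c(\sqrt\ell+\eps)$.

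\medskip\noindent\emph{Theorem~\ref{th:no}.} It suffices to show that $H\le\delta Y1_{\mathcal H}$ for some $Y$ with $\E(Y^21_{\mathcal H})\le Ch$. Indeed, this gives $\E g_\eps(H)\le Chg_\eps(\delta)\le1/16$ for $\delta=c\gamma$.

In case (a), take $Z=(t,\tau,N')$. The scale $\tau$ cancels, and $Y=C|N'|$ works.

In case (b), take $Z=(t,\tau)$, and let the matrices $B_{\phi^\pm}$ have $m$ rows. Then $x$ is the image of a standard Normal vector under $A_\pm=(\tau B_{\phi^\pm}\Lambda^{1/2},\,I_m)$. Let $A_0=(A_++A_-)/2$ and $\Delta_j=\prod_{i\ne j}|t_i-t_j|$. The $j$th coordinate vector of $\R^m$, multiplied by $\tau$, is the image under $A_0$ of a vector of length $\tau$, using the error columns. It is also the image of a vector of length at most $C/\Delta_j$, using the Lagrange polynomial of degree $m-1<d$. Therefore
\[
A_\pm=A_0(I_{d+m}\pm y\iota_1^T)\qquad\text{for some }y\text{ with}\qquad|y|\le C\delta\sum_{j:\,t_j\le h}(\tau\wedge\Delta_j^{-1}),
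\]
where $\iota_1$ is the first coordinate vector of $\R^{d+m}$. The images of a standard Normal vector under $I_{d+m}\pm y\iota_1^T$ are at Hellinger distance at most $C|y|$. Applying $A_0$ does not increase it. Finally, $(\tau\wedge\Delta_j^{-1})^2\le\tau^\nu\Delta_j^{\nu-2}$, and $\E(\Delta_j^{\nu-2}\mid t_j)\le C$ because $\nu>1$. So $Y=C|y|/\delta$ works. \qed

\end{document}
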